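# The Price of a Corner: Optimal Positional Dimension for Moore and von Neumann Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial induction head begins by ranking the cells of a neighborhood above all other cells, using a positional score that depends only on the offset. Existing bounds on the dimension of this score count the cells in the neighborhood. We ask how the dimension depends on the neighborhood's *shape*. On a wide grid, a disc of any radius needs at most five coordinates. We prove that a square of radius $r$ needs $\Theta(\log r)$. The same holds for dilates of every lattice polytope in every fixed dimension $d\ge2$, including Moore and von Neumann neighborhoods. For Moore neighborhoods of large radius the cost is $2^{\Theta(d)}\log r$. The lower bounds allow arbitrary real frequencies and unbounded weights, so they also apply to rotary embeddings. They are a cost of translation invariance: if suppressed cells may have position-dependent scores, a Moore neighborhood needs only $O(d)$ coordinates.

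## 1 Introduction

A transformer that reads grid data must recover locality from its positional embedding. Kazemian et al. [1] study this step for cellular automata. In their *spatial induction head*, Layer 1 gathers a neighborhood and Layer 2 looks up earlier occurrences of its contents. To gather $m$ cells with one head, they build a trigonometric polynomial that is large on those cells and small elsewhere. An early version of their paper states a spatial dimension of $2(m+d)$, and the arXiv version gives $O(md\log m)$.

These bounds treat a neighborhood as a list of offsets. The standard neighborhoods are geometric: the Moore neighborhood $\{-r,\dots,r\}^d$ is a cube, and the von Neumann neighborhood is a cross-polytope. Geometry can help a great deal, since one frequency per axis isolates a Euclidean ball however many cells it contains. *Can a head of bounded dimension also isolate a square? If not, what does a corner cost?*

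Our contributions are:

1. We isolate the $r$-fold dilate of any fixed lattice polytope with $O(\log r)$ coordinates, independently of the grid width (Section 4).
2. We prove that one corner forces $\Omega(\log r)$ coordinates, whatever frequencies are used (Section 5.1).
3. We show that each further face at the corner of a cube doubles this lower bound. Large Moore neighborhoods therefore cost $2^{\Theta(d)}\log r$ (Section 5.2).

## 2 Related work

**Positional addressing.** Heads that select one offset are known for quadratic encodings [2] and rotary encodings [3, 4]. For a box, using one factor per coordinate value, as in the bounding-box construction of [1], gives dimension $O(dr)$.

**Intersections of halfspaces.** The closest mathematical precedent concerns polynomials that are positive exactly on one quadrant of an $r\times r$ grid. Minsky and Papert [5] showed that their degree is unbounded. Beigel, Reingold and Spielman [6] achieved degree $O(\log r)$ by adding Newman's rational approximants [7] and clearing denominators. Sherstov [8] proved this optimal, improving on [9]. We use both the denominator-clearing device and Newman's integral inequality.

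These degree bounds do not determine the number of frequencies. The construction of [6] uses order $\log^d r$ monomials. Conversely, a sum of a few high frequencies need not resemble any low-degree polynomial.

**Sparse approximation and sign-rank.** Randomly sampling the Fourier series of an interval, in the manner of [10], isolates a box on a grid of width $W$ with $O(d^3\log^3W)$ terms. See [11] for related approximation bounds. For fixed $d$ and $W=O(r)$, the best bounds we can extract from earlier methods are thus $O(\log^2r)$ in the plane and $O(\log^3r)$ in higher dimensions.

We know of no earlier lower bound that grows with $r$. Intersections can have large sign-rank in general [12], but sign-rank cannot give such a bound for boxes, by Proposition 4.4.

## 3 Formulating the addressing problem

### 3.1 Offset-only scores

An *$s$-term sum* on $\mathbb Z^d$ is a real-valued function of the form
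$$g(x)=\sum_{j=1}^s c_j\,z_{j1}^{x_1}\cdots z_{jd}^{x_d},\qquad c_j\in\mathbb C,\quad |z_{ji}|=1 .$$
It is a sum *on the torus* $\mathbb Z_W^d$ if every $z_{ji}^W=1$. For fixed content vectors, a rotary head of dimension $s$ computes an $s$-term sum of the offset.

**Definition 3.1 (Addressing dimension).** For $\mathcal N\subset\mathbb Z_W^d$, let $\kappa_W(\mathcal N)$ be the least $s$ for which some $s$-term sum on the torus is positive on $\mathcal N$ and negative elsewhere. We identify a bounded subset of $\mathbb R^d$ with its integer points modulo $W$.

### 3.2 Relation to spatial-aware embeddings

The spatial-aware embeddings in the early version of [1] must also be *non-degenerate*: the attention-weighted sum of the target states must determine those states. This costs at most $2d$ further coordinates.

**Lemma 3.2.** Suppose query and key vectors in $\mathbb R^D$ give an offset-only score that ranks $\mathcal N$ strictly above its complement. Then $D\ge\kappa_W(\mathcal N)-1$. Conversely, for any finite state space, dimension $\kappa_W(\mathcal N)+2d$ suffices for such a score that is non-degenerate. Its attention leakage can be made an arbitrarily small fraction of the gap between distinct weighted sums.

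Proofs for Sections 3 and 4 are in Appendix B. Logarithms are natural.

## 4 Constructions for shaped neighborhoods

### 4.1 Round neighborhoods

**Proposition 4.1.** If $r$ is a positive integer and $W\ge2(r+1)^2$, the Euclidean ball of radius $r$ has $\kappa_W\le2d+1$.

### 4.2 Polytopes

To intersect several constraints, we approximate their indicators by ratios, add the ratios, and clear denominators. This multiplies the numbers of terms in the denominators. Newman's approximants have logarithmic degree in both numerator and denominator. With free frequencies, the whole logarithm can be moved into the numerator.

**Lemma 4.2 (Five-term denominator).** Let $I\subset\mathbb Z_W$ be an interval of $\ell$ cells, where $1\le \ell\le W/2$, and let $0<\varepsilon<1$. On $\mathbb Z_W$ there are a 5-term sum $q>0$ and an $O(\varepsilon^{-1/2}\log(2\ell/\varepsilon))$-term sum $p$ with
$$|p/q-\mathbf 1_I|\le\varepsilon\quad\text{everywhere.}$$

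The denominator vanishes to second order at the two edges of $I$, which lie between cells. Hence $q\mathbf 1_I$ has cubically decaying Fourier coefficients, and $O(\varepsilon^{-1/2})$ frequencies per octave approximate it.

A *slab of width $\ell$* is a set $\{x\in\mathbb Z_W^d:\nu\cdot x\in I\}$, where $\nu\in\mathbb Z^d$ and $I$ is an interval of $\ell$ cells.

**Theorem 4.3 (Addressing an intersection of slabs).** If $\mathcal N$ is an intersection of $F$ slabs, each of width at most $\ell\le W/2$, then
$$\kappa_W(\mathcal N)=O\big(5^FF^{3/2}\log(2F\ell)\big).$$

The routing set $\mathcal N\cup(\mathcal N+\hat e)$ of [1], where $\hat e$ is a coordinate vector, is again a box when $\mathcal N$ is a Moore neighborhood. The theorem therefore applies to it directly.

### 4.3 Absolute embeddings

A conjunction of comparisons can be expressed by a short sum of *real* exponentials (compare [13]). Real exponentials are not periodic, but an absolute embedding can restart them along the torus.

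**Proposition 4.4.** For $W\ge4r+2$, there are query and key vectors of dimension $13d$ that rank the Moore neighborhood of every cell strictly above all other cells. The target scores are distinct and depend only on the offset.

## 5 Corners force logarithmic dimension

**Definition 5.1 (Corner).** A function on $\mathbb Z^d$ has a *corner of size $r$* if, within $[-r,r)^d$, it is positive where all coordinates are nonnegative and negative elsewhere.

**Theorem 5.2 (Corner lower bound).** For each $d\ge2$ there is an $r_0(d)$ such that every $s$-term sum on $\mathbb Z^d$ with a corner of size $r\ge r_0(d)$ satisfies
$$s\ge\frac{2^d\log r}{400}.$$

### 5.1 Two faces

For $t\ge1$ put $\rho_t=(t-1)/(t+1)$. Define probability measures on $\mathbb Z$ by
$$\mu_t(x)=(1-\rho_t)\rho_t^{\,x}\,\mathbf 1_{x\ge0},\qquad \mu_{-t}(x)=\mu_t(-1-x).$$
Write $\mu[f]=\sum_x\mu(x)f(x)$. Summing the geometric series gives, for *both* signs of $t$,
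$$\mu_t[z^x]=m_z(t):=\frac{2}{(1+z)+t(1-z)}. \tag{1}$$

Averaging thus turns an $s$-term sum into a rational function of degree at most $s$ in each variable, whatever its frequencies. Newman's inequality bounds by $O(s)$ the total change of its log-modulus under $t\mapsto-t$, integrated over all scales. A corner forces a constant change at each of order $\log r$ scales.

### 5.2 Further faces

A sum with only $O(\log r)$ terms must nearly vanish where it changes sign.

**Lemma 5.3 (Vanishing at a face).** Fix $C_0$ and let $r$ be sufficiently large. If an $s$-term sum $f$ on $\mathbb Z$ has a corner of size $r$ and $s\le C_0\log r$, then
$$f(0)\le e^{-(\log r)^{0.09}}\,\mu_{\sqrt r}[f].$$

Applying this on $d-2$ faces produces an almost triangular matrix of order $2^{d-2}$. Its determinant repeats the planar obstruction $2^{d-2}$ times, yet still has degree at most $s$. Combining the two directions gives our main result.

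**Theorem 5.4 (The price of a corner).** Let $d\ge2$.

- **Polytopes.** For every full-dimensional convex polytope $P\subset\mathbb R^d$ with integer vertices there is a $C_P$ such that, for all integers $r\ge C_P$ and $W\ge C_Pr$,
$$\tfrac1{200}\log r\le\kappa_W(rP)\le C_P\log r .$$
- **Moore neighborhoods.** There is an absolute constant $C$ such that, for $r$ sufficiently large in terms of $d$ and all $W\ge4r+2$,
$$\tfrac1{400}\,2^d\log r\le\kappa_W([-r,r]^d)\le C\,5^dd^{3/2}\log r .$$

The proofs are in Appendices C and D.

## 6 Conclusion and future work

For an offset-only head on a wide grid, balls have bounded cost and polytopes have logarithmic cost. For large cubes, the spatial dimension enters as an exponential factor.

These are asymptotic results about one head that isolates a neighborhood exactly. They give no useful lower bound at radius one, and they do not constrain circuits that attend to a superset or use several heads. The factor $2^d$ can appear only at very large radii: the sampling bound of Section 2 forces $\log r_0(d)\ge2^{\Omega(d)}$. We have not determined the base of the exponential, which lies between 2 and 5. Corners with curved sides also remain open.

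## A Notation reference

| Symbol | Meaning |
|---|---|
| $d,\ W,\ r$ | Grid dimension, grid width, radius or corner size |
| $s,\ \kappa_W$ | Number of terms, addressing dimension |
| $\mu_t,\ m_z(t)$ | Geometric average at signed scale $t$, and its value on $z^x$ |
| $n,\ T$ | $\log r$ and $\sqrt r$ (Appendices C and D) |

## B Deferred proofs for the constructions

### B.1 Proof of Lemma 3.2

Characters diagonalize the matrix $[g(i'-i)]_{i,i'}$. Its rank, which is at most $D$, therefore equals the number of nonzero Fourier coefficients of $g$. Subtracting a threshold adds at most one term.

Conversely, take an optimal $g$. Add a small generic combination of the $2d$ functions $\cos(2\pi x_i/W)$ and $\sin(2\pi x_i/W)$. This preserves signs and makes the values on $\mathcal N$ distinct. As in [1], sine and cosine features with rotation blocks realize the result using one real coordinate per term.

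Let the states be $0,\dots,V-1$, and multiply the score by $\lambda\to\infty$. Eventually successive target weights have ratio at least $2V$. Two different configurations then have weighted sums differing by at least half of the smallest target weight $a_{\min}$. The total weight off $\mathcal N$ is $o(a_{\min})$. ∎

### B.2 Proof of Proposition 4.1

Let $\Phi(x)=(W/\pi)^2\sum_i\sin^2(\pi x_i/W)$, with representatives $|x_i|\le W/2$. It has $2d+1$ terms, including the constant. On the ball, $\Phi(x)\le\|x\|_2^2\le r^2$.

If $x$ is outside the ball, clipping each $|x_i|$ at $r+1$ keeps it outside and does not increase $\Phi$. Since $\sin^2y\ge y^2(1-y^2/3)$,
$$\Phi(x)\ge(r^2+1)\Big(1-\frac{\pi^2(r+1)^2}{3W^2}\Big)>r^2 .$$
A suitable constant minus $\Phi$ is the required sum. ∎

### B.3 Proof of Lemma 4.2

Here $C$ denotes absolute constants.

**Step 1: The denominator.** Let $x_0\in\frac12\mathbb Z$ be the center of $I$. Put $\theta=2\pi(x-x_0)/W$, reduced to $[-\pi,\pi]$, and set
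$$\alpha=\pi\ell/W\le\pi/2,\qquad \delta=\big||\theta|-\alpha\big| .$$
Then $x\in I$ if and only if $|\theta|<\alpha$, and every cell has $\delta\ge\pi/W$. Define
$$q=(\cos\theta-\cos\alpha)^2=4\sin^2\frac{|\theta|+\alpha}2\,\sin^2\frac\delta2\ \ge\ \frac{4\alpha^2\delta^2}{\pi^4}. \tag{2}$$

On the continuous circle let $h=q\,\mathbf 1_{|\theta|\le\alpha}=\sum_{\omega\in\mathbb Z}\hat h(\omega)e^{i\omega\theta}$. We have $\int|h|\le C\alpha^5$. Also $h$ is $C^1$, and on $(-\alpha,\alpha)$ it satisfies $|h''|\le C\alpha^2$ and $|h'''|\le C\alpha$. So $h''$ has total variation at most $C\alpha^2$, including its two jumps. Integration by parts, together with the bound on $\int|h|$, gives
$$|\hat h(\omega)|\le C\alpha^2\,\bar\omega^{-3},\qquad\bar\omega:=|\omega|+1/\alpha. \tag{3}$$

**Step 2: Frequency bins.** Fix $0<\eta\le1/4$. Discard the frequencies $|\omega|>W/\eta$. By (3), the error at any cell is at most $C\alpha^2\eta^2/W^2\le C\alpha^2\eta^2\delta^2$.

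Group the remaining frequencies by sign, counting zero as positive, and by the integer $j$ with $(1+\eta)^j\le\alpha\bar\omega<(1+\eta)^{j+1}$. There are $O(\eta^{-1}\log(2\ell/\eta))$ bins. Each bin $B$ has diameter at most $\eta\bar\omega$ for every $\omega\in B$.

**Step 3: Thirteen frequencies per bin.** Let $A_B=\sum_{\omega\in B}|\hat h(\omega)|$ and
$$v_\omega=(\omega^ke^{\pm i\omega\alpha})_{k=0,1,2}\in\mathbb C^6\cong\mathbb R^{12}.$$
The vector $\sum_{B}\hat h(\omega)v_\omega$ is $A_B$ times a convex combination of unimodular multiples of the $v_\omega$. By Carathéodory's theorem it equals $\sum_Bc_\omega v_\omega$ with at most 13 nonzero coefficients and $\sum|c_\omega|\le A_B$.

The error $e_B=\sum_B(\hat h(\omega)-c_\omega)e^{i\omega\theta}$ and its first two derivatives vanish at $\pm\alpha$. The same holds for $e^{-i\omega_0\theta}e_B$, where $\omega_0\in B$. The third derivative of this last function is at most $2A_B(\operatorname{diam}B)^3$ in modulus. Taylor's theorem gives
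$$|e_B|\le2A_B\min\{1,(\delta\operatorname{diam}B)^3\}.$$

**Step 4: Summing the errors.** Note that $\eta\delta\le1$. Using (3) and splitting the sum at $|\omega|=1/(\eta\delta)$,
$$\sum_B|e_B|\le C\alpha^2\sum_{\omega\in\mathbb Z}\min\{\bar\omega^{-3},(\eta\delta)^3\}\le C\alpha^2\eta^2\delta^2 .$$
Let $p$ be the real part of $\sum c_\omega e^{i\omega\theta}$, summed over all bins. It has at most 26 terms per bin. By (2), $|p-h|\le C\eta^2q$ at every cell. Take $\eta$ to be a small constant times $\sqrt\varepsilon$. ∎

### B.4 Proof of Theorem 4.3

Apply Lemma 4.2 to each slab with $\varepsilon=1/(4F)$, and evaluate the resulting $p_j,q_j$ at $\nu_j\cdot x$. The function $\sum_jp_j/q_j$ is at least $F-\frac14$ on $\mathcal N$ and at most $F-\frac34$ elsewhere. Hence
$$g=\sum_jp_j\prod_{l\ne j}q_l-\big(F-\tfrac12\big)\prod_lq_l$$
has the required signs. It has at most $5^F+F5^{F-1}\cdot O(\sqrt F\log(2F\ell))$ terms. ∎

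### B.5 Proof of Proposition 4.4

Cut $\mathbb Z_W$ into at least three arcs, each of at least $r$ cells. Let $\beta(x)$ be the index of the arc containing $x$, and $\xi(x)$ the position of $x$ within it. For a query $y$, lay its arc and the two adjacent arcs end to end. For $x$ in these arcs, let $\delta$ be the signed displacement from $y$. The cells within cyclic distance $r$ of $y$ are exactly those in these arcs with $|\delta|\le r$.

Put $\Lambda=5d$. On the three arcs, $\Lambda^{\pm\delta}$ equals $\Lambda^{\pm\xi(x)}$ times an interpolating quadratic in $\beta(x)$, whose coefficients depend on $y$. This uses six key features. Seven more give $\prod_{\beta'}(\beta(x)-\beta')^2$, where $\beta'$ ranges over the three arc indices.

Fix $\lambda,\lambda'\in[1,2]$. Using a large multiple of the last product, we obtain a 13-dimensional inner product $A(y,x)$ that equals
$$\Lambda^{-r-1}(\lambda\Lambda^\delta+\lambda'\Lambda^{-\delta})$$
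on the three arcs and is at least 1 elsewhere. Thus $0<A\le4/(5d)$ within distance $r$, and $A\ge1$ otherwise.

The score $-\sum_iA_i(y_i,x_i)$ is at least $-4/5$ on the neighborhood and at most $-1$ off it. Generic choices of $\lambda_i,\lambda_i'$ make the target scores distinct. ∎

## C Geometric averages and vanishing at a face

Write $n=\log r$ and $T=\sqrt r$. Throughout, $s\le C_0n$ for a fixed $C_0$, and $r$ is large. Implied constants may depend on $C_0$.

### C.1 Two basic estimates

Part (i) below is a Nikolskii-type inequality of a standard kind (compare [14]).

**Lemma C.1.** Let $f$ be an $s$-term sum on $\mathbb Z$ and let $1\le t\le T$.

(i) $\rho_t^{\,x}|f(x)|\le2s\,\mu_t[|f|]$ for all $x\ge0$.

(ii) $\sum_{x\ge n^3t}(x+1)\mu_t(x)|f(x)|\le r^{-1}\sum_{0\le x<s}\mu_t(x)|f(x)|$.

(iii) If $f>0$ on $[0,r)$, then $\mu_t[f]\ge\frac12\mu_t[|f|]>0$ and $0<(\mu_t*\mu_t)[f]\le n^4\mu_t[f]$.

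The reflection $x\mapsto-1-x$ gives the corresponding bounds on $\mu_{-t}$ in (i), (ii) and the first part of (iii).

*Proof.* The case $t=1$ is trivial, so let $\rho=\rho_t>0$. Note that $1/t\le1-\rho\le2/t$.

(i) Put $\Psi(x)=\rho^xf(x)$ for $x\ge0$. The Blaschke product
$$\prod_{j=1}^s\frac{\zeta-\rho z_j}{1-\rho\bar z_j\zeta}=\sum_{x\ge0}b_x\zeta^x$$
has $\sum|b_x|^2=1$ and $|b_0|=\rho^s$. It vanishes at every $\rho z_j$, so $\sum_xb_x\Psi(y+x)=0$ for all $y\ge0$. Cauchy–Schwarz gives $\rho^{2s}\Psi(y)^2\le(1-\rho^{2s})\sum_{x>y}\Psi(x)^2$. Therefore
$$\|\Psi\|_\infty^2\le(1-\rho^{2s})\|\Psi\|_2^2\le2s(1-\rho)\|\Psi\|_\infty\|\Psi\|_1 .$$
Finally, $(1-\rho)\|\Psi\|_1=\mu_t[|f|]$.

(ii) Let $M=\max_{0\le y<s}|f(y)|$. We claim that $|f(x)|\le(2x+1)^{s-1}M$ for $x\ge0$, even for complex-valued sums. This is clear for $s=1$. In general, $f(x+1)-z_sf(x)$ has $s-1$ terms, and its first $s-1$ values have modulus at most $2M$. Induction gives $|f(x)|\le M+2Mx(2x+1)^{s-2}$, which proves the claim.

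The sum on the right of (ii) is at least $(1-\rho)\rho^sM$, and $\rho\le e^{-1/t}$. The ratio of the two sums is therefore at most
$$\sum_{x\ge n^3t}(2x+1)^se^{-(x-s)/t}\le\sum_{x\ge n^3t}e^{-x/(2t)}\le\frac1r .$$
The first inequality uses $s=O(n)$, $\log t\le n$ and $x/t\ge n^3$.

(iii) We have $s\le n^3t<r$ and $(\mu_t*\mu_t)(x)=(1-\rho)(x+1)\mu_t(x)$. Let $H=\sum_{x<n^3t}\mu_t(x)f(x)>0$. By (ii), both $\mu_t[f]$ and $\mu_t[|f|]$ are within $H/r$ of $H$. Also $(\mu_t*\mu_t)[f]/(1-\rho)$ lies between $H-H/r$ and $(n^3t+2)H$. ∎

**Lemma C.2 (Newman's inequality [7], applied to determinants).** Let $M(t)=\sum_{j=1}^sm_{z_j}(t)A_j$, where $|z_j|=1$ and the $A_j$ are square matrices of rank at most one. If $\det M\not\equiv0$, then
$$\int_0^\infty\left|\log\left|\frac{\det M(t)}{\det M(-t)}\right|\right|\frac{dt}t\le\frac{\pi^2s}2 .$$

*Proof.* The determinant is affine in each $m_{z_j}$ separately. Multiplying it by the $s$ denominators in (1) gives a polynomial of degree at most $s$. For real $t$, each denominator has squared modulus $|1+z|^2+t^2|1-z|^2$. This is even in $t$, so the denominators cancel in the ratio. A root at zero contributes nothing. Any other root $\zeta$ contributes at most
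$$\int_0^\infty\log\frac{t+|\zeta|}{\big|t-|\zeta|\big|}\,\frac{dt}t=\frac{\pi^2}2.\qquad∎$$

### C.2 Proof of Lemma 5.3

Set $S(t)=\mu_t[|f|]+\mu_{-t}[|f|]$, $J=\lceil n^{0.9}\rceil$ and $Q=\lceil n^{20}\rceil$.

**Claim.** If $Q^{2J+1}\le R\le T$, then $S(t)\le S(R)/2$ for some $t\in[RQ^{-2J-1},R]$.

Suppose not, and normalize $S(R)=1$. We construct a matrix of rank at most $s$ that has a nonsingular submatrix of order at least $n^{1.1}/2$.

Let $\tilde f=f\,\mathbf 1_{[-R,R)}$. Since $\rho_R^{\,R}\ge1/8$, Lemma C.1(i) and the definition of $\mu_R$ give
$$\|\tilde f\|_\infty\le16s=O(n),\qquad\|\tilde f\|_1\le8R. \tag{4}$$

**Step 1: Kernels at separated scales.** Put $t_0=\lfloor RQ^{-2J-1}\rfloor$. For $1\le j\le J$ let $t_j=t_0Q^{2j-1}$ and $X_j=\lceil n^3t_j\rceil$. Define
$$\psi_j(-x)=\big(\mu_{t_j}(x)-\mu_{-t_j}(x)\big)\mathbf 1_{[-X_j,X_j)}(x).$$
This kernel has sum zero, $\ell_1$ norm at most 2, and total variation at most $8/t_j$. The signs of $f$ and Lemma C.1(ii) give
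$$(\psi_j*f)(0)\ge(1-1/r)S(t_j)>1/3 .$$

Let $u_j$ be the uniform distribution on $\{0,\dots,Qt_j-1\}$. Let $\phi_j=u_1*\dots*u_{j-1}$, with $\phi_1$ the point mass at zero. For $j\le J$, $\phi_j$ is supported in $[0,2t_j/Q]$, so
$$\|\psi_j*\phi_j-\psi_j\|_1\le16/Q. \tag{5}$$
Because $\psi_j$ has sum zero, $\|\psi_j*u_l\|_1\le4X_j/(Qt_l)$. In particular,
$$\|\psi_j*u_j\|_1\le8n^3/Q,\qquad\|\psi_j*\phi_l\|_1\le8n^3Q^{j-l}\quad(l>j). \tag{6}$$

**Step 2: The kernel outputs are small on average.** We use entropy increments under convolution, as in [15]. Let $p$ be a probability distribution on $[-R,R)$ with maximum $O(n/R)$, and put $p_j=\phi_j*p$. Write $H$ for Shannon entropy and $I_j=H(p_{j+1})-H(p_j)$. Since $H(p_1)\ge\log R-O(\log n)$ and $H(p_{J+1})\le\log(3R)$, we have $\sum_{j\le J}I_j=O(\log n)$.

The increment $I_j$ is the average over $a\sim u_j$ of the relative entropy of $p_j(\cdot-a)$ with respect to $p_{j+1}$. By Pinsker's inequality, some translate of $p_j$ is within $\sqrt{2I_j}$ of $p_{j+1}=u_j*p_j$ in $\ell_1$. With (6), this gives
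$$\|\psi_j*p_j\|_1\le2\sqrt{2I_j}+8n^3/Q .$$

Now $\tilde f$ is the difference of the two functions $\max(\pm\tilde f,0)+\mathbf 1_{[-R,R)}$. By (4), each is $\Theta(R)$ times such a distribution $p$. Cauchy–Schwarz yields
$$\sum_{j\le J}\|\psi_j*\phi_j*\tilde f\|_1=O\big(R\sqrt{J\log n}\big). \tag{7}$$

**Step 3: Rank.** Let $b=\lceil n^{0.2}\rceil$. Draw $y_1,\dots,y_b$ independently and uniformly from the integers in $[0,R/2)$. Form the $Jb\times Jb$ matrix
$$Y_{(j,i),(l,i')}=n^{10(l-j)}\,(\psi_j*\phi_l*f)(y_i-y_{i'}).$$
Each term of $f$ contributes a matrix of rank at most one, so $\operatorname{rank}Y\le s$. The kernels $\psi_j*\phi_l$ are supported in $(-R/2,R/2)$, so $f$ may be replaced by $\tilde f$ in every entry. There are three kinds of entries.

- Diagonal entries are at least $1/4$, by (4) and (5).
- Entries with $l\ne j$ are $O(n^{-6})$. For $l<j$ use (4), and for $l>j$ use (4) and (6). Their absolute values sum to $o(1)$ in each row.
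- For $l=j$ and $i\ne i'$, the difference $y_i-y_{i'}$ takes each value with probability at most $2/R$. By (7), the absolute values of all these entries have expected total $O(b^2\sqrt{J\log n})=o(Jb)$.

For some choice of the $y_i$, at least half of the rows therefore have off-diagonal absolute sum below $1/4$. The corresponding principal submatrix is strictly diagonally dominant, hence nonsingular. So $s\ge Jb/2\ge n^{1.1}/2$, contradicting $s\le C_0n$. This proves the claim.

**Step 4: Iteration.** Apply the scalar case of Lemma C.2 to $t\mapsto\mu_t[f]$. Since $s=O(n)$, some $R_0\in[r^{1/4},r^{1/3}]$ has $|\mu_{-R_0}[f]|=O(\mu_{R_0}[f])$. Moreover, $\sum_x\mu_{R_0}(x)\rho_T^{-x}\le2$, because $1-\rho_T\le(1-\rho_{R_0})/2$. Parts (i) and (iii) of Lemma C.1 now give
$$S(R_0)=O(\mu_{R_0}[|f|])=O(n\,\mu_T[f]).$$

Start at $R_0$ and apply the claim repeatedly. Each application halves $S$ and lowers $\log R$ by $O(n^{0.9}\log n)$. We can therefore apply it $\Omega(n^{0.1}/\log n)$ times. At the final scale $t$, Lemma C.1(i) gives
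$$f(0)\le2s\,S(t)\le O(n^2)\,2^{-\Omega(n^{0.1}/\log n)}\mu_T[f]\le e^{-n^{0.09}}\mu_T[f].\qquad∎$$

## D Proof of the main theorems

### D.1 Proof of Theorem 5.2

**Proof roadmap.** We average $g$ at variable scales $t,u$ in the first two coordinates and at fixed scales in the others. We arrange the averages in an almost triangular matrix. At most pairs $(t,u)$, one of three determinant ratios is exponentially far from 1, and Lemma C.2 limits how often this can happen.

Fix $d$, and put $k=d-2$ and $K=2^k$. We may assume $s\le2^dn$, so Appendix C applies. All $o(\cdot)$ terms are uniform as $r\to\infty$. We give $[1,T]^2$ the measure $dt\,du/(tu)$, whose total mass is $n^2/4$.

**Step 1: Averaging preserves signs.** Let $\sigma_0$ be the point mass at zero, $\sigma_1=\mu_T$ and $\sigma_2=\mu_T*\mu_T$. For $w\in\{0,1,2\}^k$ and $1\le|t|,|u|\le T$, set
$$G_w(t,u)=(\mu_t\otimes\mu_u\otimes\sigma_{w_1}\otimes\dots\otimes\sigma_{w_k})[g].$$

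Average one coordinate at a time, using Lemma C.1(iii). Averaging a corner with one of the measures supported on $x\ge0$ leaves an $s$-term sum with a corner in the remaining variables. Averaging it with a measure supported on $x<0$ leaves a sum that is negative on the whole remaining cube, and later averages keep it negative. Hence $G_w(t,u)>0$ if $t,u>0$, and $G_w(t,u)<0$ otherwise.

Let $t,u>0$ and $a=G_{\mathbf 1}(t,u)$, where $\mathbf 1=(1,\dots,1)$. Averaging all coordinates but one leaves a one-dimensional corner. By Lemma C.1(iii), changing an entry of $w$ from 1 to 2 multiplies $G_w$ by at most $n^4$. By Lemma 5.3, changing it from 1 to 0 multiplies $G_w$ by at most $e^{-n^{0.09}}$. Thus
$$G_w(t,u)\le\begin{cases}n^{4k}a&\text{for all }w,\\ n^{4k}e^{-n^{0.09}}a&\text{if }w\text{ contains a }0.\end{cases} \tag{8}$$

**Step 2: Good scales.** Call $(t,u)\in[1,T]^2$ *good* if $|G_w(\pm t,\pm u)|\le n^2G_w(t,u)$ for all $w$ and all choices of signs. Apply the scalar case of Lemma C.2 and Markov's inequality. For each $w$, a given single sign flip changes $|G_w|$ by a factor greater than $n$ only on a set of measure $O(sn/\log n)=o(n^2)$. The good pairs therefore have measure $(1-o(1))n^2/4$.

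**Step 3: An almost triangular matrix.** Define the $K\times K$ matrices
$$M(t,u)=\big[G_{\gamma+\mathbf 1-\gamma'}(t,u)\big]_{\gamma,\gamma'\in\{0,1\}^k},\qquad M^+(t,u)=M(t,u)+M(t,-u).$$
By (1), the $j$th term of $g$ contributes to $M$ the matrix with entries
$$c_j\,m_{z_{j1}}(t)\,m_{z_{j2}}(u)\prod_i\xi_i^{\gamma_i}\prod_i\xi_i^{1-\gamma_i'},\qquad\xi_i=m_{z_{j,i+2}}(T).$$
This matrix has rank at most one. So $M$ has the form required by Lemma C.2 in either variable, and $M^+$ has that form in $t$.

All diagonal entries of $M$ equal $G_{\mathbf 1}$. Every permutation of $\{0,1\}^k$ other than the identity sends some $\gamma$ to a $\gamma'\not\le\gamma$. For this pair, $\gamma+\mathbf 1-\gamma'$ contains a zero. At a good pair $(t,u)$, (8) then shows that each of $M(\pm t,\pm u)$ and $M^+(\pm t,u)$ has determinant
$$(\text{its diagonal entry})^K+o(a^K). \tag{9}$$
Indeed, the error is at most $K!\,(2n^{4k+2}a)^Ke^{-n^{0.09}}$.

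**Step 4: One of three ratios is far from 1.** At a good pair, write
$$b=-G_{\mathbf 1}(-t,u),\qquad c=-G_{\mathbf 1}(t,-u),\qquad b'=-G_{\mathbf 1}(-t,-u).$$
All three are positive. Consider the ratios
$$\left|\frac{\det M(t,u)}{\det M(-t,u)}\right|,\qquad\left|\frac{\det M(t,u)}{\det M(t,-u)}\right|,\qquad\left|\frac{\det M^+(t,u)}{\det M^+(-t,u)}\right| .$$
The corresponding ratios of diagonal entries are $a/b$, $a/c$ and $|a-c|/(b+b')$.

If $b/a\notin[1/1.4,\,1.4]$, then by (9) the first ratio has absolute logarithm at least $K\log1.4-o(1)$. If $c/a\notin[1/1.4,\,1.4]$, the same holds for the second. Otherwise $|a-c|\le0.4a$ and $b+b'\ge a/1.4$. The third ratio is then at most $0.56^K+o(1)$, so it satisfies the same bound. In each case at least one of the two determinants in the chosen ratio is nonzero, so Lemma C.2 applies on the relevant line.

**Step 5: Integration.** For each ratio, integrate its absolute logarithm over the good pairs where it was chosen. Integrate first in the flipped variable using Lemma C.2, and then in the other variable. Adding the three bounds gives
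$$(1-o(1))\,K\log(1.4)\,\frac{n^2}4\le3\cdot\frac{\pi^2s}2\cdot\frac n2 .$$
Hence $s\ge(1-o(1))\,2^dn\log(1.4)/(12\pi^2)$. This exceeds $2^dn/400$ for large $r$. ∎

### D.2 Proof of Theorem 5.4

**Moore neighborhoods.** The cube is an intersection of $d$ slabs of width $2r+1\le W/2$. Theorem 4.3 gives the upper bound once $r\ge d$. If $g$ is positive on the cube and negative elsewhere, then $x\mapsto g(x-r\mathbf 1)$ has a corner of size $r$. Theorem 5.2 gives the lower bound.

**Polytopes, upper bound.** Take integer normals $\nu$ to the facets of $P$, together with the coordinate vectors. For each, let $I_\nu$ be the integer interval from $\min_{rP}\nu\cdot x$ to $\max_{rP}\nu\cdot x$. A residue in all the coordinate slabs has a representative in the bounding box of $rP$. For $C_P$ large, every $|\nu\cdot x|$ is below $W/5$ on that box, so the congruence conditions coincide with the facet inequalities. Thus $rP$ is an intersection of $O_P(1)$ slabs, each of width $O_P(r)$ and at most $W/2$. Theorem 4.3 applies.

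**Polytopes, lower bound.** Choose a two-dimensional face of $P$, taking $P$ itself if $d=2$. Let $v$ be a vertex of this face, with adjacent vertices $v+e_1$ and $v+e_2$. For integers $|x|,|y|\le r/2$, the point $rv+xe_1+ye_2$ lies in $rP$ exactly when $x,y\ge0$. For $C_P$ large, no wraparound occurs.

Restricting an optimal sum to these points gives a $\kappa_W(rP)$-term sum on $\mathbb Z^2$ with a corner of size $\lfloor r/2\rfloor$. By Theorem 5.2,
$$\kappa_W(rP)\ge\tfrac1{100}\log\lfloor r/2\rfloor\ge\tfrac1{200}\log r.\qquad∎$$
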